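# Chinampas of Every Profit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chinampa is a connected, non-redundant cascade on a path whose nodes have threshold two. Its profit is the number of internally activated vertices minus the number of external stimuli. Dolores-Cuenca et al. showed that chinampas are stacks of pyramids and counted those of profits zero and one. We give a bijective classification and count the chinampas of every profit $k$ by their depth $n$. Write $k+1=3(w-1)+r$ with $r\in\{0,1,2\}$. A chinampa of profit $k$ has at most $w$ branches, and this bound is attained. The number of chinampas is an explicit multiple binomial sum. For fixed $k$, it is asymptotic to $C_k\,2^{wn}n^{r-w(w-1)/4}$, where $C_k>0$ is given by a convergent series. The generating function is always the diagonal of a rational function. It is rational exactly when $k\le1$, algebraic when $k\le4$, and transcendental when $w\ge4$ and $w\equiv0,1\pmod 4$.

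## 1 Introduction

A neuron that fires when two signals arrive together can turn a few well-timed stimuli into a long chain of reactions. Izhikevich [10] studied such time-locked patterns under the name of polychronous groups. Dolores-Cuenca, Arciniega-Nevárez, Nguyen, Zou, Van Popering, Crock, Erlebacher and Mendoza-Cortes [5] examined them on a directed path and encoded them as graphs called chinampas.

Their topological classification [5, Theorem 4.6] says that every chinampa is obtained by stacking pyramids. They count the chinampas of profits zero and one [5, Propositions 6.6 and 6.7], list the pyramids that can occur for profit two, and leave the general problem open. We know of no later work on it. The difficulty is that from profit two onward a chinampa can branch, and its branches must avoid one another. We answer the following questions:

- Which stackings are chinampas, and how many branches does a given profit allow?
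- How many chinampas are there of a given profit and depth?

The answers depend on the integers $w\ge1$ and $r\in\{0,1,2\}$ defined by
$$k+1=3(w-1)+r, \tag{1}$$
where $k\ge0$ is the profit. This notation is used throughout.

Section 2 recalls the model and the related literature. Section 3 identifies chinampas with certain sequences of sets of integers and proves that the largest possible number of branches is $w$ (Theorem 3.5).

In Section 4, we give an exact formula for the number $c_k(n)$ of chinampas of profit $k$ and depth $n$, valid for all $k$ and $n$ (Theorem 4.1). For $k\le4$, the generating function $G_k(z)=\sum_n c_k(n)z^n$ is algebraic, and we compute $G_2$ in closed form.

Section 5 contains our main result (Theorem 5.4): for every fixed $k$,
$$c_k(n)\sim C_k\,2^{wn}\,n^{\,r-w(w-1)/4}\qquad(n\to\infty).$$
Thus the exponential growth rate doubles at profits $2,5,8,\dots$, and every other unit of profit contributes a factor of order $n$. We also describe a typical chinampa of fixed profit and large depth, and show that $\log_2c_k(n)\sim wn$ whenever $k=o(n)$.

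## 2 Base and Activation Diagrams

We use the definitions of [5] and identify diagrams that differ by a translation. The **base diagram** has vertex set $\mathbb Z\times\mathbb Z$, with edges from $(i,t)$ to $(i,t+1)$ and to $(i+1,t+1)$. The second coordinate is time.

An **activation diagram** is specified by a finite nonempty set of **primary vertices**. Recursively in time, a vertex is **secondary** if both of its in-neighbors are active, where **active** means primary or secondary. After the last primary vertex, the number of active vertices drops at each time step until it is zero, so the diagram is finite. Its **profit** is the number of secondary vertices minus the number of primary vertices.

We call a diagram **reduced** if it satisfies the three conditions imposed in [5]:

- Every primary vertex has a secondary out-neighbor.
- No primary vertex is secondary.
- The secondary vertices induce a connected graph when orientations are ignored.

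A **chinampa** is a reduced diagram of nonnegative profit. The **pyramid** $pyramid(l)$ is the triangle of vertices activated by $l$ consecutive vertices with the same time, which form its base.

The **depth** of a reduced diagram is the difference between the latest and the earliest times of its secondary vertices. We will see that a chinampa of depth $n$ fits in $pyramid(n+2)$, touching both its top and its base. In the notation of [5], $c_0(n)=ch[n+2;(3,1)]$ and $c_1(n)=ch[n+2;(3,2)]$.

Our tools come from lattice enumeration. Building a configuration one level at a time is standard for directed animals [4], and the secondary vertices of an unbranched chinampa form a directed diagonally convex polyomino [2, Section 5.4]. The branches of a general chinampa behave like Fisher's vicious walkers [7]. For a fixed number of walkers there are determinantal formulas [9, 12], a Pfaffian formula [14], a product formula [11], and asymptotic results [3, 6]. The additional work here is to control walkers that are born, die and thicken, subject to a fixed total profit.

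## 3 Chinampas

### 3.1 Rows and Stacks

A **row** is a finite nonempty set $X\subset\mathbb Z$ such that $x-1,x+1\in X$ implies $x\in X$. Its **runs** are its maximal intervals, so points in different runs are at distance at least three. The **excess** of a run $I$ is $e(I)=|I|-1$, and $e(X)$ is the sum of the excesses of the runs of $X$. A run or row is **thin** if its excess is zero, and **thick** otherwise.

Put $X^+=X\cup(X+1)$. A **step** $X\to X'$ is a pair of rows with $X'\subseteq X^+$. A **stack** of depth $n$ is a sequence of steps
$$\{0\}=X_0\to X_1\to\cdots\to X_n .$$
Its excess is $\sum_je(X_j)$. Note that $X_j\subseteq[0,j]$.

The first lemma is a form of [5, Proposition 4.2]. We prove it by Newman's diamond argument [13].

**Lemma 3.1.** *A reduced diagram has a secondary vertex, the **spike**, that can be reached from every secondary vertex by a directed path of secondary vertices.*

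*Proof.* Call a secondary vertex terminal if it has no secondary out-neighbor. We show by downward induction on $t$ that each secondary vertex $(i,t)$ reaches exactly one terminal vertex. This is immediate if it has at most one secondary out-neighbor. If both $(i,t+1)$ and $(i+1,t+1)$ are secondary, then so is their common out-neighbor $(i+1,t+2)$, so they reach the same terminal vertex.

It follows that adjacent secondary vertices reach the same terminal vertex. Connectedness finishes the proof. ∎

Place the spike at $(0,0)$, and call the vertex $(-x,-j)$ the point $x$ of **level** $j$. Its in-neighbors are the points $x$ and $x+1$ of level $j+1$. Let $X_j$ be the set of secondary points of level $j$.

**Proposition 3.2.** *This construction is a bijection from reduced diagrams of depth $n$ to stacks of depth $n$. The profit of a diagram is the excess of its stack minus one.*

*Proof.* Every active vertex other than the spike has a secondary out-neighbor, and both in-neighbors of a secondary vertex are active. Hence $X_0=\{0\}$, and the set of active points of level $j+1$ is exactly $X_j^+$. In particular, $X_{j+1}\subseteq X_j^+$.

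The activation rule now reads
$$X_j=\{x:\ x,\,x+1\in X_j^+\}. \tag{2}$$
A point $x\notin X_j$ satisfies $x,x+1\in X_j^+$ exactly when $x-1,x+1\in X_j$. Thus (2) says precisely that $X_j$ is a row. Since no primary vertex is secondary, the primary points of level $j+1$ are $X_j^+\setminus X_{j+1}$, where $X_{n+1}=\emptyset$. So the stack determines the diagram.

Conversely, given a stack, declare these points primary. By (2) and induction from level $n+1$ upward, the secondary points of level $j$ are exactly $X_j$. The first two conditions for a reduced diagram hold by construction. The third holds because $X_{j+1}\subseteq X_j^+$ joins every secondary vertex to the spike.

Suppose that the rows have $Q$ points and $R$ runs in total. As $|X^+|$ is $|X|$ plus the number of runs of $X$, there are $(Q+R)-(Q-1)=R+1$ primary vertices. The profit is $Q-R-1$, and the excess is $Q-R$. ∎

### 3.2 The Topological Description of a Chinampa

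The intervals $I^+$, for the runs $I$ of a row, are separated by empty positions. Hence each run of $X_{j+1}$ lies in $I^+$ for a unique run $I$ of $X_j$, its **parent**. The runs of a stack therefore form a rooted plane tree. The **number of branches** is the number of leaves of this tree. No row has more runs than the tree has leaves.

A run $I$ of level $j$ determines a pyramid $P(I)$ of active vertices, with base $I^+$ at level $j+1$. The diagram is the union of these pyramids, and the second row of each non-root pyramid lies in the base of its parent. Discarding the pyramids contained in others gives the stacking of [5].

A **fork** is the following configuration of runs on four successive levels:
$$\{a\}\to\{a,a+1\}\to\{a,a+1,a+2\}\to\{a\},\ \{a+3\}.$$
It has excess three and adds one branch. No branch is cheaper.

**Lemma 3.3.** *A stack with $\ell$ branches has excess at least $3(\ell-1)$. Equality holds if and only if every thick run belongs to a fork.*

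*Proof.* Let a run of excess $e$ have $\nu$ children, of excesses $e_1,\dots,e_\nu$. The children lie in an interval of $e+2$ points and are separated by gaps of at least two points. So, if $\nu\ge1$,
$$e_1+\dots+e_\nu+3(\nu-1)\le e+1. \tag{3}$$
Put $\phi(e)=\max(e-1,0)$. We claim that
$$3\max(\nu-1,0)+\sum_i\phi(e_i)\le e+\phi(e). \tag{4}$$
If $e=0$, then (3) allows at most one child, of excess at most one, and both sides of (4) vanish. If $e\ge1$, the right side is $2e-1$, and there are three cases.

- If $\nu=0$, the inequality is strict.
- If $\nu=1$, the left side is at most $e$. Equality in (4) requires $e=1$ and $e_1=2$.
- If $\nu\ge2$, then (3) gives $e\ge2$ and bounds the left side by $e+1$. Equality in (4) requires $e=2$, which forces $\nu=2$ and $e_1=e_2=0$.

Sum (4) over all runs. The terms in $\phi$ cancel because the root has excess zero, and $\sum\max(\nu-1,0)=\ell-1$. This proves the bound.

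If equality holds, every thick run either has length two and a child of length three, or has length three and two thin children. The parent of a run of length three is thick, so it has length two. The parent of a run of length two must be thin. These configurations are exactly forks. The converse holds because a thin run has at most one child. ∎

**Example 3.4.** Call $\{0,3,\dots,3(m-1)\}$ and its translates **packed** rows. Apply a fork to the leftmost point while every other point moves one unit to the right at each step. After three steps we have a packed row with $m+1$ points. Also, the two steps
$$\{0,3,6,\dots\}\to\{0,1,4,7,\dots\}\to\{1,4,7,\dots\}$$
add one unit of excess and restore a packed row. Hence there is a stack of excess $k+1$ and depth $3(w-1)+2r$ whose last row is packed and has $w$ points.

Proposition 3.2, Lemma 3.3 and Example 3.4 prove the following theorem.

**Theorem 3.5 (Classification of chinampas).** *Chinampas of profit $k$ and depth $n$ are in bijection with stacks of excess $k+1$ and depth $n$. A chinampa of profit $k$ has at most*
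$$w=1+\lfloor (k+1)/3\rfloor$$
*branches, and this bound is attained for every $k\ge0$. If $r=0$, it is attained exactly when the thick runs form $w-1$ forks.*

## 4 Combinatorial Description of Chinampas

### 4.1 A Formula for Every Profit

A step is **quiet** if its two rows are thin and have the same size. In a quiet step, every point moves by $0$ or $1$.

For a thin row $X=\{x_1<\dots<x_m\}$, put $\bar x_i=x_i-2i$. The points $x_i$ are at mutual distance at least three exactly when $\bar x_1<\dots<\bar x_m$. In these coordinates, a sequence of quiet steps is a family of nonintersecting lattice paths. By the Lindström–Gessel–Viennot theorem [9, 12], the number of sequences of $t$ quiet steps between thin rows $U,U'$ of the same size is
$$D_t(U,U')=\det\left[\binom{t}{\bar u'_j-\bar u_i}\right]_{i,j}.$$
For all other pairs of rows, put $D_t(U,U')=1$ if $t=0$ and $U=U'$, and $D_t(U,U')=0$ otherwise.

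**Theorem 4.1.** *For all $k,n\ge0$,*
$$c_k(n)=\sum_{q=0}^{2k+w+1}\ \sum_{\substack{t_0+\dots+t_q=n-q\\ t_i\ge0}}\ \sum_{U_0,U_0',\dots,U_q,U_q'}\ \prod_{i=0}^qD_{t_i}(U_i,U_i'). \tag{5}$$
*The inner sum is over rows contained in $[0,n]$, each with at most $w+k+1$ points, such that $U_0=\{0\}$, each $U'_{i-1}\to U_i$ is a step that is not quiet, and $\sum_ie(U_i)=k+1$.*

*For every $k$, the series $G_k$ is the diagonal of a rational power series. In particular, $c_k(n)$ satisfies a linear recurrence in $n$ with polynomial coefficients.*

*Proof.* A stack of excess $k+1$ has at most $k+1$ thick rows, so at most $2k+2$ steps involve one. Any other non-quiet step joins thin rows of different sizes, and so produces a leaf above the last level. By Theorem 3.5, this happens at most $w-1$ times. Also, each row has at most $w$ runs, hence at most $w+k+1$ points.

Cut the stack at its $q\le2k+w+1$ non-quiet steps. The $i$th piece consists of $t_i$ quiet steps from $U_i$ to $U_i'$, and each thick row is a piece by itself. This decomposition is reversible and proves (5).

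Multiple binomial sums, in the sense of Bostan, Lairez and Salvy [1], form an algebra. It contains the binomial coefficients and the indicator functions of linear inequalities with integer coefficients, and it is closed under affine substitutions and summation between affine bounds. A univariate sequence belongs to it exactly when its generating function is the diagonal of a rational power series, and it then satisfies a linear recurrence with polynomial coefficients [1, Theorem 3.5 and Corollary 3.6].

For fixed $k$, there are finitely many choices of $q$ and of the sizes of the rows in (5). Fix them, and use the $t_i$ and the points of the rows as summation variables in $[0,n]$. Every condition in (5), including thinness, is a finite Boolean combination of linear inequalities in these variables and $n$. Therefore (5) is a multiple binomial sum. ∎

### 4.2 Chinampas with Profit at Most Four

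Let $Y=z+2z^2+5z^3+\cdots$ be the power series satisfying $Y=z(1+Y)^2$. Then
$$\sqrt{1-4z}=\frac{1-Y}{1+Y},\qquad \mathbb F:=\mathbb Q(Y)=\mathbb Q\big(z,\sqrt{1-4z}\big).$$
Given power series $g(1),g(2),\dots$, the system
$$f(d)=z\big(f(d-1)+2f(d)+f(d+1)\big)+g(d)\quad(d\ge1),\qquad f(0)=0 \tag{6}$$
has a unique solution in power series. Substitution shows that it is
$$f(d)=\frac1{\sqrt{1-4z}}\sum_{d'\ge1}\big(Y^{|d-d'|}-Y^{d+d'}\big)g(d'). \tag{7}$$

**Proposition 4.2.** *For $k\le4$, we have $G_k\in\mathbb Q(z,\sqrt{1-4z})$. In particular,*
$$G_0=\frac{z(1+z)}{(1-2z)^2},\qquad G_1=\frac{z^2(1+z)(2-z)}{(1-2z)^3},$$
$$G_2=\frac{z^3(1+z)(2-z)^2}{(1-2z)^4}+\frac{z^2(1+2z)}{2(1-2z)^2}\left(1+\frac1{\sqrt{1-4z}}\right).$$

*Proof.* By Theorem 3.5, we only need rows with at most two runs, and we restrict to these in this proof. Let $F_s(X)$ count, by number of steps, the sequences of steps starting at $X$ whose later rows have total excess $s$. Put $F_s=0$ for $s<0$. Then $G_k=F_{k+1}(\{0\})$, and
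$$F_s(X)=\mathbf 1_{s=0}+z\sum_{X\to X'}F_{s-e(X')}(X'). \tag{8}$$

Call a sequence $g(d)$ of power series in $\mathbb F$ *tame* if $g(d)=\alpha+p(d)Y^d$ for all large $d$, where $\alpha\in\mathbb F$ and $p$ is a polynomial over $\mathbb F$. Summing geometric series and their derivatives shows that (7) sends tame sequences to tame sequences.

Let $X_{m,m',d}$ be a row with runs of lengths $m,m'$ separated by $d+1$ empty positions. We prove by induction on $s$ that $F_s(X)\in\mathbb F$ for every single run $X$, and that $d\mapsto F_s(X_{m,m',d})$ is tame for all $m,m'$. For large $d$, the successors of $X_{m,m',d}$ form a fixed finite list. Up to translation, each is either independent of $d$ or of the form $X_{\mu,\mu',d+c}$.

First, (8) gives $(1-2z)F_s(\{0\})=\mathbf 1_{s=0}+zF_{s-1}(\{0,1\})$, so $F_s(\{0\})\in\mathbb F$. Next, $f(d)=F_s(\{0,d+2\})$ satisfies (6). Here $g$ collects $\mathbf 1_{s=0}$, the one-point successors and the thick successors. The last involve smaller values of $s$, so $g$ is tame, and hence so is $f$. Finally, for thick $X$, the right side of (8) involves only thin rows and smaller values of $s$. This completes the induction.

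For the explicit formulas, put $A=(1-2z)^{-1}$, $a_s=F_s(\{0\})$ and $b_s=F_s(\{0,1\})$. Equation (8) gives $a_0=A$, $a_{s+1}=zAb_s$, and
$$b_0=(1+z)A,\qquad b_1=z(2-z)Ab_0,\qquad b_2=z(2-z)Ab_1+zF_0(\{0,1,2\}).$$
For $s=0$, the term $g(d)$ in (6) is $1+4zA=(1+2z)A$. Therefore
$$F_0(\{0,d+2\})=\frac{(1+2z)A\,(1-Y^d)}{1-4z},$$
$$F_0(\{0,1,2\})=1+4zA+zF_0(\{0,3\})=\frac{(1+2z)A}{1-Y}.$$
The stated series are $a_1$, $a_2$ and $a_3$. ∎

The series $G_0$ and $G_1$ recover the counts in [5]. The first new case is
$$G_2=z^2+11z^3+61z^4+261z^5+972z^6+\cdots.$$

## 5 Roots and Asymptotic Enumeration

We cut a deep chinampa into a crown, where the branches are born, and roots, which run down to the last level. The first lemma will show that crowns are short and that chinampas with fewer than $w$ branches are rare.

**Lemma 5.1.** *There are at most $2^{R+2L}(R+1)^{2L+1}$ stacks with at most $R$ runs and excess at most $L$.*

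*Proof.* List the runs level by level, from left to right. Call a thin run special if it has no child or has a child of length two. By Lemma 3.3, there are at most $(1+L/3)+L\le2L+1$ special runs. Their positions in the list can be chosen in at most $(R+1)^{2L+1}$ ways.

Given these positions, one bit describes the children of a thin run. For a thick run of excess $e$, we need $e+2\le1+2e$ bits. Thus a string of $R+2L$ bits, padded with zeros if necessary, reconstructs the stack run by run. ∎

### 5.1 Roots of Equal Length

For a thin row $X$ with $w$ points, let $V(X,N)$ count the sequences of $N$ quiet steps starting at $X$. Put
$$\Delta(X)=\prod_{i<j}(\bar x_j-\bar x_i),\qquad\theta=\frac{w(w-1)}4,\qquad\kappa_w=\prod_{m=0}^{w-1}\frac1{\Gamma(1+m/2)}.$$
For a packed row, these sequences are the parallel roots considered in [5, Section 7]. Their number is given by the classical Bender–Knuth formula [11, Theorem 2]:
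$$V(X,N)=\prod_{1\le i\le j\le N}\frac{w+i+j-1}{i+j-1}=\prod_{m=0}^{w-1}\prod_{j=1}^N\frac{m+2j}{m+j}. \tag{9}$$
Estimates like the next one are known for general ordered random walks [3, 6]. We include a short proof of the form we need.

**Lemma 5.2.** *There are constants $B,C$, depending only on $w$, such that*
$$V(X,N)\le C(\tau+1)^B\,2^{wN}(N+1)^{-\theta}$$
*for every thin row $X\subseteq[0,\tau]$ with $w$ points and every $N\ge0$. For fixed $X$, we have $V(X,N)\sim\kappa_w\Delta(X)\,2^{wN}N^{-\theta}$.*

*Proof.* We may assume $N\ge1$. For $d\ge1$, let $p_N(d)$ be the probability that two independent walks with fair steps in $\{0,1\}$, started $d$ apart, do not meet in $N$ steps. Stembridge's theorem [14, Theorem 3.1] gives
$$2^{-wN}V(X,N)=\operatorname{Pf}\big[p_N(\bar x_j-\bar x_i)\big]_{i<j},$$
where for odd $w$ the skew-symmetric matrix is bordered by a last column of ones.

By reflection, $p_N(d)$ is the probability that the difference of the two displacements lies in $(-d,d]$. Fourier inversion then gives $p_N(d)=f_N(d/\sqrt N)$, where
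$$f_N(u)=\frac1{2\pi}\int_{|\xi|<\pi\sqrt N}\cos^{2N}\!\Big(\frac{\xi}{2\sqrt N}\Big)\frac{\sin(u\xi)}{\sqrt N\tan\big(\xi/(2\sqrt N)\big)}\,d\xi .$$
The function $f_N$ is smooth and odd. The cosine factor is at most $e^{-\xi^2/4}$, and the denominator has absolute value at least $|\xi|/2$. Hence $|f_N(u)|\le C|u|$, and each derivative of positive order is bounded uniformly in $N$ and $u$. By dominated convergence, if $u_N\to0$, then $f_N^{(m)}(u_N)$ has a limit that depends only on $m$.

Let $\Phi_N(u_1,\dots,u_w)$ be the above Pfaffian with entries $f_N(u_j-u_i)$. It is antisymmetric in its arguments. Fix $u_1<\dots<u_w$ and, for each $i$, take the divided difference in the $i$th argument at the nodes $u_1,\dots,u_i$. All terms with two equal arguments vanish, so the result is
$$\Phi_N(u)\Big/\prod_{i<j}(u_j-u_i).$$
By the Hermite–Genocchi formula, this is also a weighted average over $[u_1,u_w]^w$ of the derivative $\big(\prod_i\partial_i^{\,i-1}/(i-1)!\big)\Phi_N$.

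Taking $u_i=(\bar x_i-\bar x_1)/\sqrt N\in[0,\tau]$, we find that $2^{-wN}V(X,N)$ equals $\Delta(X)N^{-\theta}$ times this average. Both $\Delta(X)$ and the average are bounded by polynomials in $\tau$, which proves the inequality.

For fixed $X$, the average tends to a constant independent of $X$. To identify it, take $X$ packed. Then $\Delta(X)=\prod_{m<w}m!$, and the $m$th factor in (9) is asymptotic to $2^NN^{-m/2}m!/\Gamma(1+m/2)$. So the constant is $\kappa_w$. ∎

### 5.2 Roots of Arbitrary Length and Thickness

Let $X$ be a row with $w$ runs. Consider sequences $X=Z_0\to\dots\to Z_N$ in which every run has at most one child. The runs of such a sequence form $w$ chains, which we call **roots**. If the $i$th root ends at level $N-\lambda_i$, then $\lambda$ belongs to
$$\Lambda=\{\lambda\in\mathbb Z_{\ge0}^w:\ \min_i\lambda_i=0\}.$$
Put $|\lambda|=\sum_i\lambda_i$ and $J=\max_i\lambda_i$. Note that $\sum_{\lambda\in\Lambda}2^{-|\lambda|}=2^w-1$.

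Let $W_s^\lambda(X,N)$ count the sequences with given $\lambda$ and with $\sum_{j\ge1}e(Z_j)=s$. It is zero if $J>N$. A **bubble** is a run of length two whose parent and only child are thin.

**Lemma 5.3.** *Fix $k$, and let $0\le s\le r$.*

*(a) There are constants $B,C$, depending only on $k$, such that for every row $X\subseteq[0,\tau]$ with $w$ runs and $e(X)\le k+1$,*
$$W_s^\lambda(X,N)\le C(\tau+1)^B(J+1)^\theta\,2^{-|\lambda|}\,2^{wN}(N+1)^{s-\theta}.$$

*(b) For fixed thin $X$ and fixed $\lambda$, as $N\to\infty$,*
$$W_s^\lambda(X,N)\sim\frac{(3w/4)^s}{s!}\,2^{-|\lambda|}\,\kappa_w\Delta(X)\,2^{wN}N^{s-\theta}.$$
*Moreover, the proportion of these sequences whose thick runs are all bubbles tends to one.*

*Proof.* **Thin roots.** Suppose first that $X$ is thin, $s=0$ and $J\le N$. We have
$$2^{-|\lambda|}V(X,N)\le W_0^\lambda(X,N)\le2^{wJ-|\lambda|}V(X,N-J). \tag{10}$$
For the left inequality, take a sequence of $N$ quiet steps and delete the last $\lambda_i$ steps of the $i$th path. This map is at most $2^{|\lambda|}$-to-one. For the right inequality, the first $N-J$ steps are quiet, and $wJ-|\lambda|$ binary choices remain. Since $N+1\le(J+1)(N-J+1)$, Lemma 5.2 and (10) prove both (a) and (b) in this case.

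**The upper bound.** In a general sequence, choose a point in the last run of each root and follow predecessors back to $Z_0$. This gives one path inside each root. Together the paths form a sequence counted by $W_0^\lambda(X',N)$, where $X'$ contains one point from each run of $X$. There are at most $(k+2)^w$ such rows $X'$.

Exactly $s$ points of $Z_1,\dots,Z_N$ are not on the paths. Each is determined by its level, its root, and its offset in $[-s,s]$ from the path in that root. There are $O((N+1)^s)$ choices for these points, which proves (a).

**Reduction to bubbles.** Now let $X$ be thin and $s\ge1$. Call a sequence *generic* if its thick runs are $s$ bubbles whose levels differ pairwise by at least two. In a non-generic sequence, either two of the extra points above have levels differing by at most one, or an extra point lies in the last run of its root. So there are $O(N^{s-1})\,W_0^\lambda(X,N)$ non-generic sequences.

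A bubble $\{a,a+1\}$ has parent $\{a\}$ and child $\{a+\varepsilon\}$, with $\varepsilon\in\{0,1,2\}$. Keep the point $a$ if $\varepsilon\le1$, and the point $a+1$ if $\varepsilon=2$. The resulting path takes the two steps $00$, $01$ or $11$, according to the value of $\varepsilon$.

Conversely, in a sequence counted by $W_0^\lambda(X,N)$, call $(i,j)$ a *site* if the following hold:

- $1\le j<N-\lambda_i$.
- The steps of the $i$th path into and out of level $j$ are not $10$.
- $Z_j\cup\{a,a+1\}$ is a row, where $a$ is the position of that path at level $j-1$.

The last condition holds whenever no other path is within distance three of the $i$th path at level $j$. Generic sequences correspond bijectively to thin sequences with $s$ marked sites whose levels differ pairwise by at least two. A thin sequence with $M\le wN$ sites admits $M^s/s!+O(N^{s-1})$ such markings. Hence
$$\frac{W_s^\lambda(X,N)}{W_0^\lambda(X,N)}=\frac{\mathbb E[M^s]}{s!}+O(N^{s-1}), \tag{11}$$
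where the expectation is over a uniformly chosen thin sequence.

**The number of sites.** It remains to show that $M/N\to3w/4$ in probability. A uniform thin sequence consists of $w$ independent walks with fair steps, conditioned to stay at mutual distance at least three while they last. By the case $s=0$, this event has probability of order $N^{-\theta}$. So events of exponentially small probability for the independent walks remain negligible after conditioning.

Fix $\delta>0$. By Hoeffding's inequality, applied separately to even and odd levels, the number of occurrences of $10$ is within $\delta N$ of $wN/4$, except with exponentially small probability.

The difference of two independent walks is a lazy simple random walk. Its largest point probability after $t$ steps tends to zero. We can therefore choose $b$ such that, given any past, its expected number of visits to $[-3,3]$ in the next $b$ steps is at most $\delta b$. Azuma's inequality, applied to successive blocks of length $b$, bounds the total number of visits by $2\delta N$, again except with exponentially small probability.

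As $\delta$ is arbitrary, $M/N\to3w/4$ in probability. Since $M/N$ is bounded, (11) proves (b). ∎

### 5.3 Chinampas of Large Depth

A **crown** is a stack $(X_0,\dots,X_\tau)$ whose last row has $w$ runs and whose earlier rows have fewer than $w$ runs. By Lemma 3.3, its excess is at least $3(w-1)$. Call it **tight** if equality holds. The thick runs of a tight crown form $w-1$ forks, so its last row is thin. Define
$$K_w=\sum_{\text{tight crowns}}2^{-w\tau}\Delta(X_\tau). \tag{12}$$

A crown of depth $\tau$ has at most $(w-1)\tau+w$ runs. By Lemma 5.1, the number of crowns of depth $\tau$ and excess at most $k+1$ is
$$O\big((\tau+1)^{2k+3}\,2^{(w-1)\tau}\big). \tag{13}$$
Thus (12) converges at a geometric rate. Example 3.4 shows that $K_w>0$.

**Theorem 5.4 (Enumeration for every fixed profit).** *Fix $k\ge0$, and define $w,r$ by (1). As $n\to\infty$,*
$$c_k(n)\sim C_k\,2^{wn}\,n^{\,r-w(w-1)/4},\qquad C_k=\frac{(2^w-1)\,K_w}{\prod_{m=0}^{w-1}\Gamma(1+m/2)}\cdot\frac{(3w/4)^r}{r!}.$$

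*Proof.* By Lemma 5.1, the chinampas in which every row has fewer than $w$ runs number $O(n^{2k+3}2^{(w-1)n})$. They are negligible.

Cut any other chinampa at its first row $X_\tau$ with $w$ runs. The upper part is a crown. Each run of $X_\tau$ is a leaf or has a leaf among its descendants, and there are at most $w$ leaves by Theorem 3.5. Hence no run at level $\tau$ or below has two children, and the lower part is a family of roots. Conversely, any crown and any family of roots starting at its last row combine to form a stack. Therefore
$$c_k(n)=\sum_{\text{crowns}}\ \sum_{\lambda\in\Lambda}W_s^\lambda(X_\tau,n-\tau)+O\big(n^{2k+3}2^{(w-1)n}\big). \tag{14}$$
The sum is over crowns with $\tau\le n$ and excess at most $k+1$, and $s$ is $k+1$ minus the excess of the crown. We have $s\le r$, with equality exactly for tight crowns.

Divide (14) by $2^{wn}(n+1)^{r-\theta}$. By Lemma 5.3(a) and the inequality $n+1\le(\tau+1)(n-\tau+1)$, each term is at most
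$$C(\tau+1)^{B+\theta}\,2^{-w\tau}\,(J+1)^\theta\,2^{-|\lambda|}\,(n+1)^{s-r}.$$
The last factor is at most one. The remaining expression is independent of $n$, and by (13) it is summable over crowns and $\lambda$. Dominated convergence therefore applies.

The terms with $s<r$ tend to zero. By Lemma 5.3(b), the term of a tight crown tends to
$$\frac{(3w/4)^r}{r!}\,\kappa_w\,2^{-w\tau}\Delta(X_\tau)\,2^{-|\lambda|}. \tag{15}$$
Summing over tight crowns and over $\lambda\in\Lambda$ gives $C_k$. ∎

**Example 5.5.** We have $K_1=1$. For $w=2$, a tight crown consists of $j$ quiet steps followed by a fork, so $K_2=\sum_{j\ge0}2^j4^{-j-3}=1/32$.

For $w=3$, each step has weight $z=1/8$, where $Y=3-2\sqrt2$. The part up to the end of the first fork has total weight $\frac43\,8^{-3}$. By (7), the subsequent quiet steps ending with two points at distance $d+2$ have total weight $Y^d/z=8Y^d$.

By symmetry, suppose that the left point forks next, while the right point advances by $\sigma$ in three steps. This is allowed exactly when $d+\sigma\ge4$, and then $\Delta=(d+\sigma-2)(d+\sigma-3)$. Summing over the $\binom3\sigma$ possible motions and over $\sigma$ gives $8d^2-16d+12-2\cdot\mathbf 1_{d=1}$. Hence
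$$K_3=\frac43\cdot8^{-6}\cdot2\cdot8\Big(\sum_{d\ge1}(8d^2-16d+12)Y^d-2Y\Big)=\frac{3\sqrt2-4}{3072}.$$
These values determine $C_k$ for all $k\le7$. The first six cases are as follows.

| $k$ | order of $c_k(n)$ | $C_k$ |
|---|---|---|
| 0 | $2^n\,n$ | $3/4$ |
| 1 | $2^n\,n^2$ | $9/32$ |
| 2 | $4^n\,n^{-1/2}$ | $3/(16\sqrt\pi)$ |
| 3 | $4^n\,n^{1/2}$ | $9/(32\sqrt\pi)$ |
| 4 | $4^n\,n^{3/2}$ | $27/(128\sqrt\pi)$ |
| 5 | $8^n\,n^{-3/2}$ | $7(3\sqrt2-4)/(1536\sqrt\pi)$ |

The first three lines agree with the closed forms in Proposition 4.2.

**Corollary 5.6.** *Fix $k$, and choose a chinampa of profit $k$ and depth $n$ uniformly at random. With probability tending to one, it has exactly $w$ branches, and its thick runs form $w-1$ forks and $r$ bubbles. The probability of a given tight crown together with a given $\lambda\in\Lambda$ tends to*
$$\frac{2^{-w\tau}\Delta(X_\tau)}{K_w}\cdot\frac{2^{-|\lambda|}}{2^w-1}.$$

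*Proof.* The limit is (15) divided by $C_k$. These limits sum to one, so the first assertion follows from the last statement of Lemma 5.3(b). ∎

**Corollary 5.7.** *The series $G_k$ is rational if and only if $k\le1$. It is transcendental if $w\ge4$ and $w\equiv0,1\pmod4$, that is, if $k\ge8$ and $k\equiv0,1,8,9,10,11\pmod{12}$.*

*Proof.* Proposition 4.2 covers $k\le1$. If the coefficients of a rational series are asymptotic to $C\beta^nn^\alpha$ with $C,\beta>0$, then $\alpha$ is a nonnegative integer. Here $\alpha=r-\theta$ is not an integer when $w=2,3$, and it is negative when $w\ge4$.

In the stated congruence classes, $\alpha=-m$ for a positive integer $m$, and we use Flajolet's criterion [8]. As $z$ increases to $2^{-w}$, the derivative $G_k^{(m-1)}(z)$ is asymptotic to a positive multiple of $\log\frac1{1-2^wz}$. This is impossible for an algebraic function, which has a Puiseux expansion at that point. ∎

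The exponential growth rate persists when the profit grows with the depth.

**Proposition 5.8.** *If $k=k(n)=o(n)$, then $\log_2c_k(n)\sim wn$.*

*Proof.* A chinampa has at most $w(n+1)$ runs and excess less than $3w$. Lemma 5.1 gives $\log_2c_k(n)\le wn+O(w\log n)$.

For the lower bound, continue the stack of Example 3.4 by $N=n-3(w-1)-2r$ quiet steps. Since $\frac{m+2j}{m+j}\ge\frac{2j}{m+j}$, formula (9) gives
$$c_k(n)\ge2^{wN}\binom{N+w}{w}^{-w}.$$
As $w=o(n)$, we have $N\sim n$ and $\log\binom{N+w}w=o(n)$. ∎

## 6 Conclusions

We classified the chinampas on a path and enumerated them for every profit, both exactly and, for fixed profit, asymptotically. The underlying fact is that a new branch costs three units of profit. A typical deep chinampa creates as many branches as it can near its spike and spends the remainder on bubbles along its roots.

Some questions remain. We have not decided whether $G_k$ is algebraic when $w\ge3$ and $w\equiv2,3\pmod4$; the first such case is $k=5$. For $w\ge4$, we know $K_w$ only as the series (12). Finally, our results concern paths with threshold two, and do not cover the cycles and higher thresholds proposed in [5].
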